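# Matrix Scaling in Linear Time and Constantly Many Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Matrix Scaling* problem asks for diagonal matrices $X,Y$ such that $XAY$ has prescribed row and column sums. Suppose that $A$ is $n\times n$, has $m$ nonzero entries, and can be scaled by polynomially bounded factors. Allen-Zhu, Li, Oliveira and Wigderson solved the doubly stochastic case in time $\widetilde O(m+n^{4/3})$, and Cohen, Mądry, Tsipras and Vladu obtained $\widetilde O(m)$.

We remove every logarithmic factor from the leading term. For any constant $a>0$, our randomized algorithm reaches inverse-polynomial accuracy in $O(m+n^{1+a})$ word operations. This is linear time on all polynomially dense inputs. The algorithm reads the matrix $O(1/a)$ times and uses memory $O(n^{1+a})$, and we prove that $\Omega(1/a)$ passes are necessary with this much memory.

The algorithm follows a regularization path and, at each step, scales a random sample of the entries. Its analysis rests on a norm in which the path moves slowly and the sampling errors contract.

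## 1 Introduction

Let $A$ be a non-negative $d\times n$ matrix, and let $r,c$ be positive vectors with the same sum $h$. A *scaling* of $A$ is a matrix $B=XAY$, where $X$ and $Y$ are positive diagonal matrices. Its *error* is
$$\mathrm{err}(B)=\|B\mathbb 1-r\|_1+\|B^\top\mathbb 1-c\|_1 .$$
The $(r,c)$-scaling problem is to find a scaling of small error. The case $r=c=\mathbb 1$ is doubly stochastic scaling. We call $A$ *asymptotically scalable* if the error can be made arbitrarily small.

The cost of most algorithms depends on the size of the factors that are needed. We write $\mathrm{opt}_N$ for the least error of a scaling whose factors $X_{ii},Y_{jj}$ all lie in $[e^{-N},e^N]$. An exact scaling with polynomially bounded factors thus means that $\mathrm{opt}_N=0$ for some $N=O(\log n)$.

**Entropic Transport.** In entropically regularized optimal transport, $A$ is a dense kernel matrix and the transport plan is its $(r,c)$-scaling. The matrix is often too large to store, so its entries are recomputed whenever they are needed. The main cost is then the number of passes over the matrix. We determine this number up to a constant factor for polynomially bounded factors and inverse-polynomial error.

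### 1.1 History and Prior Work

The classical RAS method [19] normalizes rows and columns in turn. Each iteration is one pass with constant work per entry, but the general iteration bounds are polynomial in the inverse error [4, 10]. Under an additional structural condition, He [9] showed that $O(\log(n/\varepsilon))$ iterations reach error $\varepsilon$. Linial, Samorodnitsky and Wigderson [13] gave a strongly polynomial algorithm.

Two papers of 2017 introduced Newton steps restricted to an $\ell_\infty$ box. Allen-Zhu, Li, Oliveira and Wigderson [2] obtained $\widetilde O(N(m+n^{4/3}))$ for doubly stochastic scaling. Cohen, Mądry, Tsipras and Vladu [6] obtained $\widetilde O(Nm)$. In both analyses, the number of gradient evaluations is at least the *product* of $N$ and $\log(1/\varepsilon)$. This is of order $\log^2 n$ in the polynomially bounded case, before the cost of the linear algebra is counted.

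Chen et al. [5] later reached $m^{1+o(1)}$ through convex-cost flows, without assuming small scaling factors. Wice [23] has recently given an $m\,\mathrm{polylog}(n)$ algorithm for minimum-cost flow with polynomially bounded data. None of these bounds is $O(m)$ at inverse-polynomial accuracy, even when $m=n^2$.

| Paper | Total complexity | Passes |
|---|---|---|
| RAS method [10] | $\widetilde O(mn^{1/2}/\varepsilon)$ | $\widetilde O(n^{1/2}/\varepsilon)$ |
| Allen-Zhu et al. [2] | $\widetilde O(m+n^{4/3})$ | $\mathrm{polylog}(n)$ |
| Cohen et al. [6] | $\widetilde O(m)$ | $\mathrm{polylog}(n)$ |
| convex-cost flow [5] | $m^{1+o(1)}$ | random access |
| **Corollary 6.2** | $O(m+n^{1+a})$ | $O(1/a)$ |
| **Theorem 7.1** (memory $n^{1+a}$) | | $\Omega(1/a)$ |

Table 1: Doubly stochastic scaling with polynomially bounded factors and $\varepsilon=1/\mathrm{poly}(n)$. Here $a>0$ is any constant. For [2, 6], the last column counts gradient and Hessian evaluations.

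### 1.2 Our Improvements Over Known Results

We assume that $d\le n\le m$, $n\ge2$, $h\ge1$, and that all entries of $A$ are at most $1$. No lower bound on the nonzero entries is needed. Given $N\ge1$ and $\varepsilon\in(0,1]$, put $L=\ln(2nhN/\varepsilon)$. We count operations on words of $\Theta(L)$ bits, and each input number occupies $O(1)$ words. The notation $\widetilde O$ hides powers of $L$.

For any $s\in[2,n]$, our algorithm finds a scaling of error at most $\mathrm{opt}_N+\varepsilon$ in
$$O\!\left(\frac{N+\log(nh/\varepsilon)}{\log s}\right)\ \text{passes, each of complexity }\ O(m)+\widetilde O(sn).$$
This is Theorem 6.1. The product of $N$ and $\log(1/\varepsilon)$ has become a sum, the sum is divided by $\log s$, and a pass spends constant time on each entry. When $h$, $1/\varepsilon$ and the scaling factors are polynomially bounded, we obtain the following.

- **Linear time.** The total complexity is $O(m+n^{1+a})$ for every constant $a>0$. In particular, a full matrix with entries in $[1/\mathrm{poly}(n),1]$ is scaled in time $O(n^2)$.
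- **A tight trade-off.** For every constant $p$, the memory needed with $p$ passes is $n^{1+\Theta(1/p)}$. With memory $n\,\mathrm{polylog}(n)$, the number of passes needed is $\Theta(\log n/\log\log n)$.

For polynomially bounded data, we also reach error $\theta h$ in time $O((m+n^{1+a})/\theta)$ on every asymptotically scalable matrix, whatever its scaling factors (Corollary 6.3).

Our bound is linear in $N$, as are those of [2, 6]. When high accuracy requires exponentially large factors, flow-based methods remain faster. We have not optimized the constants.

**Our Approaches.** We add a regularizer $\lambda\sum_v\cosh x_v$ to the usual convex objective. Its minimizer moves at speed at most $1$ in $\ell_\infty$ as a function of $\ln\lambda$. Dividing $\lambda$ by a small power of $s$ therefore changes each scaled entry by a small power of $s$. We compensate for such a change by oversampling. One pass collects the exact gradient and a sample of the entries, and we then solve the *nonlinear* problem on the sample.

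The difficulty is to return close to the path after a single pass. In the Hessian norm, a pass reduces the error by a factor $s^{\Omega(1)}$. Converting this to an $\ell_\infty$ bound loses $\mathrm{poly}(n)$, and recovering that loss at every step would bring back a product of logarithms. We instead measure a vector by its norm as a *multiplication operator*. This norm dominates $\ell_\infty$, and we show that ordinary spectral sparsification makes it contract.

Several ingredients come from earlier work. An exact gradient with a sparsified Hessian is used in [2], and the regularizer appears in [6] with a fixed $\lambda$. Minimizing a subsampled objective with a corrected gradient is the idea of [18]. Decreasing a regularizer geometrically is used for Newton's method in [15] and for sparsification in [11]. Sampling by stretch over a tree of a sparsifier follows [12].

Our two norms are discrete versions of the multiplier and form bounds studied by Maz'ya and Verbitsky [16]. The choice of a proximity measure is also central to recent work on the different problem of $M$-matrix scaling [14].

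**A Related Problem.** The algorithm applies to matrix balancing as well (Remark 6.4).

### 1.3 Roadmap

Section 2 fixes notation, and Section 3 introduces the two norms. Section 4 studies the regularization path. Section 5 analyzes one pass, and Section 6 assembles the algorithm. Section 7 gives the lower bound. We assume exact arithmetic until Section 8, which treats rounding. Proofs not given in the text are in the appendix.

## 2 Notations and Preliminaries

Let $V$ be the disjoint union of the rows and the columns, so $|V|\le 2n$. Let $E$ be the set of positions $ij$ with $A_{ij}>0$. We write $\mathbb 1_v$ for a standard basis vector, $\chi_{ij}=\mathbb 1_i-\mathbb 1_j$, and $\Delta_{ij}x=x_i-x_j$. Products and scalar functions of vectors are taken coordinatewise.

A vector $x\in\mathbb R^V$ represents the scaling with $X_{ii}=e^{x_i}$ and $Y_{jj}=e^{-x_j}$. Its entries are $w_{ij}(x)=A_{ij}e^{\Delta_{ij}x}$. Its error is $\|\nabla F(x)\|_1$, where
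$$F(x)=\sum_{ij\in E}w_{ij}(x)-\sum_i r_ix_i+\sum_j c_jx_j .$$

For positive definite matrices, $\|f\|_H^2=f^\top Hf$, and $H\approx_\kappa H'$ means $H/\kappa\preceq H'\preceq\kappa H$.

**Definition 2.1.** A *grounded Laplacian* is a matrix $H=\sum_{ij}w_{ij}\chi_{ij}\chi_{ij}^\top+\mathrm{diag}(\gamma)$ with edge weights $w\ge0$ and *ground weights* $\gamma>0$.

Such a matrix is positive definite and satisfies $H\mathbb 1=\gamma$. Its inverse is entrywise non-negative. Moreover, $(H^{-1})_{uv}>0$ exactly when $u$ and $v$ are connected by edges of positive weight.

We fix the parameters
$$W=n^2+h,\qquad \lambda_0=9W,\qquad \mu=\frac{\varepsilon}{16nN},\qquad \zeta=\frac{\varepsilon}{100W}.$$
Let $\rho$ be the least power of two that is at least $\max\{4,s^{1/90}\}$. Then $\ln\rho\ge1$, $\ln\rho=\Omega(\log s)$ and $\rho^{90}=O(s)$. *With high probability* means with probability at least $1-e^{-CL}$, for a constant $C$ of our choice.

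## 3 New Bounds for Grounded Laplacians

We use one norm for displacements and another for gradients.

**Definition 3.1.** For a grounded Laplacian $H$ and $z,g\in\mathbb R^V$, let
$$\mathsf M_H(z)=\max_{f\ne0}\frac{\|zf\|_H}{\|f\|_H},\qquad \mathsf Q_H(g)=\max_{f\neq0}\frac{|\sum_v g_vf_v^2|}{\|f\|_H^2}.$$

**Fact 3.2.** Let $\mathrm{cond}(H)$ be the ratio of the extreme eigenvalues of $H$.

- (a) $\|z\|_\infty\le\mathsf M_H(z)\le\sqrt{\mathrm{cond}(H)}\,\|z\|_\infty$.
- (b) If $H\approx_\kappa H'$, then $\mathsf M_{H'}\le\kappa\,\mathsf M_H$ and $\mathsf Q_{H'}\le\kappa\,\mathsf Q_H$.
- (c) $|\sum_v g_vf_vf'_v|\le\mathsf Q_H(g)\|f\|_H\|f'\|_H$ for all $f,f'$.

*Proof.* For the lower bound in (a), take $f=\mathbb 1_v$. For the upper bound, compare with the Euclidean norm. Part (b) follows from the definitions. Part (c) holds because $\mathsf Q_H(g)$ is the spectral norm of the symmetric matrix $H^{-1/2}\mathrm{diag}(g)H^{-1/2}$. ∎

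The next lemma says that solving a linear system in $H$ loses only a logarithm between the two norms.

**Lemma 3.3 (inverse bound).** *Let $H$ be a grounded Laplacian with ground weights $\gamma$, and let $Hz=g$. Then*

- (a) $\mathsf M_H(z)\le\|z\|_\infty+\mathsf Q_H(g)$;
- (b) $\|z\|_\infty\le\Big(1+\frac14\ln\frac{\|\gamma\|_1}{\min_v\gamma_v}\Big)\mathsf Q_H(g)$.

## 4 A Regularization Path

For $\lambda>0$, define
$$F_\lambda(x)=F(x)+\Psi_\lambda(x),\qquad \Psi_\lambda(x)=\sum_{v\in V}\Big(\lambda\cosh x_v+\frac\mu2x_v^2\Big).$$
This function is smooth and strongly convex. Let $x^\lambda$ be its minimizer, let $H_\lambda=\nabla^2F_\lambda(x^\lambda)$, and write $\mathsf M_\lambda$ for $\mathsf M_{H_\lambda}$.

The Hessian $\nabla^2F_\lambda(x)$ is the grounded Laplacian with edge weights $w_{ij}(x)$ and ground weights $\lambda\cosh x_v+\mu$. Comparing weights gives
$$\|x-x'\|_\infty\le t\ \text{ and }\ |\ln(\lambda/\lambda')|\le t\quad\Longrightarrow\quad\nabla^2F_\lambda(x)\approx_{e^{2t}}\nabla^2F_{\lambda'}(x').\tag{4.1}$$

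The path starts near zero and ends at a good scaling.

**Lemma 4.1 (endpoints).** *Let $0<\lambda\le\lambda_0$.*

- (a) *We have $\sum_{ij}w_{ij}(x^\lambda)\le3W$. The ground weights of $H_\lambda$ lie in $[\mu,12W]$, and its eigenvalues lie in $[\mu,18W]$.*
- (b) *We have $H_{\lambda_0}\approx_2\lambda_0I$ and $\mathsf M_{\lambda_0}(x^{\lambda_0})\le1$.*
- (c) *If $\lambda\le\varepsilon e^{-N}/(16n)$, then $\|\nabla F(x^\lambda)\|_1\le\mathrm{opt}_N+\varepsilon/2$.*

Its speed does not depend on the dimension.

**Lemma 4.2 (speed).** *If $\lambda/\rho\le\lambda'\le\lambda$, then*
$$\|x^\lambda-x^{\lambda'}\|_\infty\le\ln\rho,\qquad H_\lambda\approx_{\rho^2}H_{\lambda'},\qquad\mathsf M_{\lambda'}(x^\lambda-x^{\lambda'})\le\rho^2 .$$

## 5 One Pass: via a Sampled Model

**High-Level Intuition.** Suppose that we are at $x$ and wish to move to $x^\lambda$. Write $w=w(x)$, and let $\widehat w$ be a sparse unbiased sample of $w$. We minimize
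$$\widehat F(y)=\langle\nabla F(x),y\rangle+\sum_{ij}\widehat w_{ij}\big(e^{\Delta_{ij}y}-1-\Delta_{ij}y\big)+\Psi_\lambda(x+y).\tag{5.1}$$
If $\widehat w$ were equal to $w$, this function would be $F_\lambda(x+y)-F(x)$, with minimizer $\delta=x^\lambda-x$.

We do not need the sample to approximate this function everywhere. It suffices that the Hessian is roughly right and that the gradient is small at the single point $\delta$. That point is unknown, but it is fixed before the sample is drawn.

The sampling probabilities come from the sparse Hessian $P$ left by the previous pass. For a sufficiently large constant $C_1$, set
$$\Lambda=2+\tfrac14\ln\frac{66nW}{\mu}=O(L),\qquad\eta=\frac1{16\Lambda\rho^{28}},\qquad K=\frac{2C_1L\rho^{11}}{\eta^2}.$$

> **Algorithm 1** `Pass`$(x,\lambda,P)$
>
> 1. Build from $P$ the resistance estimates $R_{ij}$ of Lemma A.2. Each can be queried in constant time.
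> 2. Read the entries of $A$ once. For each $ij\in E$:
>    - compute $w_{ij}=A_{ij}X_{ii}Y_{jj}$ and add its contribution to $\nabla F(x)$;
>    - with probability $p_{ij}=\min\{1,Kw_{ij}R_{ij}\}$, independently, store $\widehat w_{ij}=w_{ij}/p_{ij}$. Otherwise $\widehat w_{ij}=0$.
> 3. Compute an approximate minimizer $y$ of (5.1), as in Appendix D.3.
> 4. Return $x'=x+y$ and $P'=\nabla^2\widehat F(0)$.

**Lemma 5.1 (`Pass`).** *Let $\lambda\le\lambda_0$ and $\delta=x^\lambda-x$. Let $P$ be a grounded Laplacian with $k$ nonzero entries. Suppose that*
$$\|\delta\|_\infty\le2\ln\rho,\qquad\mathsf M_\lambda(\delta)\le2\rho^2,\qquad P\approx_{\rho^7}H_\lambda .$$
*Then, with high probability,*
$$\mathsf M_\lambda(x'-x^\lambda)\le\frac{\mathsf M_\lambda(\delta)}{4\rho^2}+\zeta,\qquad P'\approx_{\rho^5}H_\lambda,$$
*and $P'$ has $\widetilde O(\rho^{78}n)$ nonzero entries. The complexity is $O(m)+\widetilde O(k+sn)$, and the memory is $\widetilde O(k+sn)$.*

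## 6 Complexity Statements

> **Algorithm 2** `Scale`$(A,r,c,N,\varepsilon,s)$
>
> 1. Set $x\leftarrow0$, $\lambda\leftarrow\lambda_0$ and $P\leftarrow\lambda_0I$.
> 2. While $\lambda>\varepsilon e^{-N}/(16n)$, set $\lambda\leftarrow\lambda/\rho$ and $(x,P)\leftarrow$ `Pass`$(x,\lambda,P)$.
> 3. Repeat $\lceil\log_\rho(1/\zeta)\rceil$ times: $(x,P)\leftarrow$ `Pass`$(x,\lambda,P)$.
> 4. Return the scaling represented by $x$.

**Theorem 6.1 (`Scale`).** *Let $N\ge1$, $\varepsilon\in(0,1]$ and $s\in[2,n]$. Algorithm 2 makes*
$$T=O\!\left(\frac{N+\log(nh/\varepsilon)}{\log s}\right)$$
*passes over the nonzero entries of $A$, in any order. With probability at least $1-1/n$, it returns a scaling of error at most $\mathrm{opt}_N+\varepsilon$, has total complexity $O(Tm)+\widetilde O(Tsn)$, and uses $\widetilde O(sn)$ words of working memory.*

*Proof.* The bound on $T$ follows from the two loops. Since $T=e^{O(L)}$, a union bound lets us assume that every application of Lemma 5.1 succeeds. We claim that initially, and after every pass,
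$$\mathsf M_\lambda(x-x^\lambda)\le1\qquad\text{and}\qquad P\approx_{\rho^5}H_\lambda .\tag{6.1}$$

Initially this is Lemma 4.1(b). Suppose that (6.1) holds, and let $\lambda'\in\{\lambda/\rho,\lambda\}$ be the parameter of the next pass. Lemma 4.2 and Fact 3.2 give
$$\|x^{\lambda'}-x\|_\infty\le1+\ln\rho\le2\ln\rho,\qquad\mathsf M_{\lambda'}(x^{\lambda'}-x)\le2\rho^2,\qquad P\approx_{\rho^7}H_{\lambda'} .$$
So Lemma 5.1 applies. The new distance is at most $\frac12+\zeta\le1$, which restores (6.1). The same lemma gives the time and memory bounds.

During line 3, each pass replaces the distance $D=\mathsf M_\lambda(x-x^\lambda)$ by at most $D/\rho+\zeta$. At the end, $\|x-x^\lambda\|_\infty\le D\le3\zeta$. By Lemma 4.1(a),
$$\|\nabla F(x)-\nabla F(x^\lambda)\|_1\le2\cdot3W\,(e^{6\zeta}-1)\le42W\zeta\le\varepsilon/2 .$$
Lemma 4.1(c) completes the proof. ∎

**Corollary 6.2 (linear time).** *Suppose that $h,1/\varepsilon\le\mathrm{poly}(n)$, and that $A$ has an exact $(r,c)$-scaling with factors in $[1/\mathrm{poly}(n),\mathrm{poly}(n)]$. For every constant $a\in(0,1]$, a scaling of error at most $\varepsilon$ can be found with probability at least $1-1/n$ in time $O(m+n^{1+a})$, using $O(1/a)$ passes and memory $O(n^{1+a})$.*

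*Proof.* Apply Theorem 6.1 with $N=O(\log n)$ and $s=\max\{2,n^{a/2}\}$. ∎

Under the same hypotheses, $s=\Theta(\log n)$ gives $O(\log n/\log\log n)$ passes and memory $\widetilde O(n)$. Full matrices with entries in $[1/\mathrm{poly}(n),1]$ and polynomially bounded integral marginals satisfy these hypotheses, by [2, Lemma 3.2].

The accuracy notion of [2] requires exact row sums. Normalizing the rows of our output takes one more pass and does not increase the error. For integral $c$, our $\ell_1$ error also dominates the weighted Euclidean error used there.

**Corollary 6.3 (arbitrary scaling factors).** *Let $A$ be asymptotically scalable, with nonzero entries in $[\nu,1]$. Let $\theta\in(0,1]$, and suppose that $h,1/\nu,1/\theta\le\mathrm{poly}(n)$. For every constant $a\in(0,1]$, a scaling of error at most $\theta h$ can be found with probability at least $1-1/n$ in $O(1/\theta)$ passes and time $O((m+n^{1+a})/\theta)$.*

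**Remark 6.4 (balancing).** To balance a square matrix, take $V=[n]$ and let $E$ consist of its off-diagonal nonzero positions. Delete the linear terms of $F$, and set $h=1$ in the parameters. Then $\|\nabla F(x)\|_1=\|B\mathbb 1-B^\top\mathbb 1\|_1$ for $B=\mathrm{diag}(e^x)A\,\mathrm{diag}(e^{-x})$.

The proof of Theorem 6.1 uses the bipartite structure only to bound $\sum_{ij}w_{ij}(x^\lambda)$. For balancing, this sum is at most $m$ because $F_\lambda(x^\lambda)\le F_\lambda(0)$. The theorem therefore holds for this error as well.

## 7 A Matching Lower Bound: via Pointer Chasing

**Theorem 7.1.** *Let $n$ be large and $1\le p\le\frac{\log n}{16\log\log n}$. Consider $n\times n$ matrices that have $O(\log n)$-bit rational entries in $[1/n,1]$ and a doubly stochastic scaling with factors in $[1/2,2]$. Suppose that, on every such matrix, an algorithm makes $p$ passes and then outputs a scaling of error at most $n^{-2}$ with probability at least $2/3$. Then it uses $\Omega(n^{1+1/(4p)}/p^4)$ bits of memory.*

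**High-Level Intuition.** We hide a sparse layered graph in an almost uniform matrix and perturb one diagonal entry. The scaling factors change noticeably at every vertex within distance $2p$ of the perturbation, while their total change is bounded. Comparing the two scalings therefore gives a short list that contains the endpoints of many pointer chases.

The communication argument follows Nisan and Wigderson [17] and Yehudayoff [24]. Superimposing many chases to obtain a superlinear memory bound is an idea from [7, 8]. Appendix F gives the full proof.

## 8 Discussion on Numerical Issues

We use a word RAM in which arithmetic, shifts and drawing a random word take constant time. The vector $x$ is stored in fixed point, and the analysis applies to its stored value. By Lemmas 4.1 and 4.2 and (6.1), $\|x\|_\infty=O(N+L)$. Hence $e^{\pm x_v}$ fits in $O(1)$ words in floating point, to relative error $e^{-CL}$ for any constant $C$. These factors are computed before each pass.

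Every $w_{ij}$ is at most $e^{O(L)}$. The same bound holds for the tree resistances of Lemma A.2, because $P\succeq\mu I$. Thus constant time per entry suffices to compute $w_{ij}$, $Kw_{ij}R_{ij}$ and $\nabla F(x)$ to absolute error $e^{-CL}$. Rounding enters the analysis in three places.

1. **Probabilities.** We use a dyadic $p_{ij}\le1$ that is at least its nominal value, is at least $n^{-2}$, and exceeds the nominal value by at most $2n^{-2}$. Lemma A.3 requires only a lower bound on $p_{ij}$, and the expected sample size grows by at most $2$. In the analysis, $\widehat F$ is defined by these probabilities and the exact $w_{ij}$.

2. **Minimizing the model.** The iteration of Appendix D.3 contracts by a factor $1-\rho^{-12}/2$, in a norm whose matrix has eigenvalues $e^{\pm O(L)}$. Absolute errors $e^{-CL}$ in its data and iterates therefore move the result by at most $e^{-(C-O(1))L}$. For large $C$, this is absorbed in $\zeta$.

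3. **The returned Hessian.** We round the weights of $P'$ up to a grid of width $e^{-\Theta(L)}$. Since $P'\succeq\mu I$, a fine enough grid changes $P'$ spectrally by a factor at most $2$. Appendix D proves $P'\approx_{2\rho^4}H_\lambda$, and $4\rho^4\le\rho^5$.

The graph subroutines thus receive weights of $O(L)$ bits, and they can be run with $\mathrm{poly}(L)$-bit arithmetic (see [21]). This affects only the $\widetilde O(sn)$ term of a pass. In Corollaries 6.2 and 6.3, words have the standard length $O(\log n)$.

# Appendix

## A Useful Subroutines

**Lemma A.1 (linear systems [21]).** *Let $H$ be a grounded Laplacian with $k$ nonzero entries. Given a vector $g$ and $\theta\in(0,\frac12)$, one can find with high probability a vector $z$ with $\|z-H^{-1}g\|_H\le\theta\|H^{-1}g\|_H$ in time $\widetilde O(k\log(1/\theta))$.*

**Lemma A.2 (resistance estimates).** *Let $P$ be a grounded Laplacian with $k$ nonzero entries. In time $\widetilde O(k)$ one can build, with high probability, a positive definite matrix $S$ such that*
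$$S\preceq2P\qquad\text{and}\qquad\mathrm{Tr}(S^{-1}P)=\widetilde O(n).$$
*Afterwards, $R_{ij}=\chi_{ij}^\top S^{-1}\chi_{ij}$ can be computed in constant time for any pair $i,j$.*

*Proof.* Add a ground vertex, joined to each $v$ by an edge of weight $\gamma_v$. Then $P$ is the Laplacian of a connected graph with the ground row and column deleted.

Spectral sparsification [20] gives a graph with $\widetilde O(n)$ edges whose corresponding matrix satisfies $P_1\approx_2P$. The algorithm of [1] gives a spanning tree of this graph with total stretch $\widetilde O(n)$. Let $S$ be the matrix of the tree. Then $S\preceq P_1$, and the total stretch equals $\mathrm{Tr}(S^{-1}P_1)$. This proves both bounds.

The number $R_{ij}$ is the sum of the reciprocal weights on the tree path from $i$ to $j$. It is obtained from three stored distances to the root and one lowest common ancestor query, which takes constant time [3]. ∎

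**Lemma A.3 (sampling).** *Let $H$ be a grounded Laplacian with edge weights $w$, and let $0<\eta\le1$. Sample $\widehat w$ independently as in Algorithm 1, with any probabilities*
$$p_{ij}\ge\min\{1,\ C_1L\eta^{-2}\,w_{ij}\,\chi_{ij}^\top H^{-1}\chi_{ij}\}.$$
*For each fixed $\theta\in\mathbb R^E$, with high probability all $f,f'$ satisfy*
$$\Big|\sum_{ij}(\widehat w_{ij}-w_{ij})\,\theta_{ij}\,\Delta_{ij}f\,\Delta_{ij}f'\Big|\le\eta\|\theta\|_\infty\|f\|_H\|f'\|_H .$$

*Proof.* We may assume $\|\theta\|_\infty=1$. Put $b=\eta^2/(C_1L)$ and $v_{ij}=\sqrt{w_{ij}}\,H^{-1/2}\chi_{ij}$, so that $\sum v_{ij}v_{ij}^\top\preceq I$. The matrices
$$Z_{ij}=\theta_{ij}(\widehat w_{ij}/w_{ij}-1)\,v_{ij}v_{ij}^\top$$
are independent and have mean zero.

If $p_{ij}=1$, then $Z_{ij}=0$. Otherwise $\|v_{ij}\|^2/p_{ij}\le b$. Hence $\|Z_{ij}\|\le b$ and $\sum\mathbb E Z_{ij}^2\preceq bI$. Under these conditions, the matrix Bernstein inequality [22] gives
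$$\Pr\Big[\big\|\textstyle\sum Z_{ij}\big\|>\eta\Big]\le2|V|e^{-\eta^2/(3b)}\le4ne^{-C_1L/3}.\qquad∎$$

## B Missing Details for Section 3

*Proof of Lemma 3.3.* (a) Expanding both sides verifies that
$$(z_if_i-z_jf_j)^2=z_iz_j(f_i-f_j)^2+(z_i-z_j)(z_if_i^2-z_jf_j^2).$$
Multiply by $w_{ij}$, sum over the edges, and add the ground terms. Since $Hz=g$, we obtain
$$\|zf\|_H^2=\sum_{ij}w_{ij}z_iz_j(\Delta_{ij}f)^2+\sum_vg_vz_vf_v^2 .$$
By Fact 3.2(c), the right side is at most $\|z\|_\infty^2\|f\|_H^2+\mathsf Q_H(g)\|zf\|_H\|f\|_H$. Thus
$$\mathsf M_H(z)^2\le\|z\|_\infty^2+\mathsf Q_H(g)\,\mathsf M_H(z).$$
If $z\neq0$, divide by $\mathsf M_H(z)\ge\|z\|_\infty$ to obtain (a).

(b) Fix $v$, and let $G=H^{-1}\mathbb 1_v\ge0$. Then
$$|z_v|=\Big|\sum_ug_uG_u\Big|\le\mathsf Q_H(g)\,\|\sqrt G\|_H^2 .$$
The ground terms of $\|\sqrt G\|_H^2$ sum to $\sum_u\gamma_uG_u=\mathbb 1^\top HG=1$.

For the edge terms, restrict all sums to the component of $v$. The vector $G$ is positive there and zero elsewhere. Applying Cauchy–Schwarz to $\int_y^x\frac{dt}{2\sqrt t}$ gives $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\ln x-\ln y)$. The edge terms are therefore at most one quarter of
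$$\sum_{ij}w_{ij}\,\Delta_{ij}G\,\Delta_{ij}\ln G=\langle\mathbb 1_v-\gamma G,\ln G\rangle=\sum_u\gamma_uG_u\ln\frac{G_v}{G_u}\le\ln\big(G_v\|\gamma\|_1\big).$$
The last step is Jensen's inequality for the probability vector $\gamma G$. Finally, $G_v\le1/\gamma_v$. ∎

## C Missing Details for Section 4

### C.1 Proof of Lemma 4.1

Let $\varphi(x)=\nabla\Psi_\lambda(x)=\lambda\sinh x+\mu x$. Fix $u\in\mathbb R^V$, and put $\sigma=\mathrm{sign}(x^\lambda-u)$. If $\sigma_i>\sigma_j$, then $w_{ij}(x^\lambda)>w_{ij}(u)$. If $\sigma_i<\sigma_j$, the reverse inequality holds. Hence
$$\langle\sigma,\nabla F(x^\lambda)-\nabla F(u)\rangle=\sum_{ij}\big(w_{ij}(x^\lambda)-w_{ij}(u)\big)(\sigma_i-\sigma_j)\ge0 .$$
Each coordinate of $\varphi$ is increasing, so
$$\|\varphi(x^\lambda)-\varphi(u)\|_1=\langle\sigma,\varphi(x^\lambda)-\varphi(u)\rangle\le\langle\sigma,\nabla F_\lambda(x^\lambda)-\nabla F_\lambda(u)\rangle\le\|\nabla F_\lambda(u)\|_1 .$$
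Since $\nabla F(x^\lambda)=-\varphi(x^\lambda)$, it follows that
$$\|\nabla F(x^\lambda)\|_1=\|\varphi(x^\lambda)\|_1\le\|\nabla F(u)\|_1+2\|\varphi(u)\|_1 .\tag{C.1}$$

(a) For $u=0$, the right side of (C.1) is at most $2m+2h\le2W$. Summing the rows gives $\sum w_{ij}(x^\lambda)\le h+2W\le3W$. We also get $\lambda|\sinh x_v^\lambda|\le2W$. Each ground weight is thus at most $\lambda+2W+\mu\le12W$. The edge part of $H_\lambda$ has trace at most $6W$, which gives the eigenvalue bound.

(b) At $\lambda_0$ every ground weight is at least $9W$, so $9WI\preceq H_{\lambda_0}\preceq18WI$. Moreover, $|x_v^{\lambda_0}|\le|\sinh x_v^{\lambda_0}|\le2/9$. Fact 3.2(a) gives $\mathsf M_{\lambda_0}(x^{\lambda_0})\le2\sqrt2/9<1$.

(c) Let $u$ attain $\mathrm{opt}_N$. Then $\|\varphi(u)\|_1\le2n(\lambda e^N+\mu N)\le\varepsilon/4$, and (C.1) gives the claim. ∎

### C.2 Proof of Lemma 4.2

By the implicit function theorem, $\dot x=dx^\lambda/d\ln\lambda$ exists and satisfies $H_\lambda\dot x=g$, where $g=-\lambda\sinh x^\lambda$. Let $\gamma$ be the ground weights of $H_\lambda$. Then $|g|\le\gamma$ coordinatewise.

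It follows that $\mathsf Q_{H_\lambda}(g)\le1$ and $|\dot x|\le H_\lambda^{-1}\gamma=\mathbb 1$. By Lemma 3.3(a), $\mathsf M_\lambda(\dot x)\le2$. These bounds hold at every point of the path.

Integrating $\|\dot x\|_\infty\le1$ proves the first claim. Together with (4.1), it shows that $H_{\lambda'e^t}\approx_{e^{2t}}H_{\lambda'}$ for $t\ge0$, which proves the second. By Fact 3.2(b),
$$\mathsf M_{\lambda'}(x^\lambda-x^{\lambda'})\le\int_0^{\ln\rho}2e^{2t}\,dt\le\rho^2 .\qquad∎$$

## D Missing Details for Section 5

This section proves Lemma 5.1. Put $H=\nabla^2F_\lambda(x)$ and $\widehat H=\nabla^2\widehat F(0)=P'$. By (4.1), $H\approx_{\rho^4}H_\lambda$, and hence $P\approx_{\rho^{11}}H$.

### D.1 The Sample

The matrix $S$ of Lemma A.2 satisfies $S\preceq2\rho^{11}H$. Therefore $\chi_{ij}^\top H^{-1}\chi_{ij}\le2\rho^{11}R_{ij}$, and the probabilities of Algorithm 1 satisfy the hypothesis of Lemma A.3. The expected sample size is at most
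$$K\,\mathrm{Tr}(S^{-1}H)\le K\rho^{11}\,\mathrm{Tr}(S^{-1}P)=\widetilde O(\rho^{78}n).$$
A Chernoff bound gives the same estimate with high probability.

Define $\tau_{ij}$ by $e^{\Delta_{ij}\delta}-1=\tau_{ij}\Delta_{ij}\delta$, with $\tau_{ij}=1$ when $\Delta_{ij}\delta=0$. Since $|\Delta_{ij}\delta|\le4\ln\rho$, we have $0<\tau_{ij}\le\rho^4$. Apply Lemma A.3 to the three vectors
$$\theta_{ij}=1,\qquad\theta_{ij}=\tau_{ij},\qquad\theta_{ij}=\tau_{ij}(\delta_i+\delta_j).$$
All three are determined before the sample is drawn.

The first vector gives $\widehat H\approx_2H$. Hence $P'\approx_{2\rho^4}H_\lambda$, which implies the claim about $P'$.

The other two control the gradient of the model at $\delta$. Since $\nabla F_\lambda(x+\delta)=0$, this gradient is
$$\xi:=\nabla\widehat F(\delta)=\sum_{ij}(\widehat w_{ij}-w_{ij})\,\tau_{ij}\,\Delta_{ij}\delta\;\chi_{ij}.$$
For every $f$, we have the product rule
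$$\Delta_{ij}\delta\,(f_i+f_j)=2\Delta_{ij}(\delta f)-(\delta_i+\delta_j)\Delta_{ij}f .$$
Multiplying by $\Delta_{ij}f$ turns the left side into $\Delta_{ij}\delta\,(f_i^2-f_j^2)$. Consequently,
$$\sum_v\xi_vf_v^2=2\sum_{ij}(\widehat w_{ij}-w_{ij})\tau_{ij}\,\Delta_{ij}(\delta f)\,\Delta_{ij}f-\sum_{ij}(\widehat w_{ij}-w_{ij})\tau_{ij}(\delta_i+\delta_j)(\Delta_{ij}f)^2 .$$
By Lemma A.3, the two terms are at most $2\eta\rho^4\|\delta f\|_H\|f\|_H$ and $2\eta\rho^4\|\delta\|_\infty\|f\|_H^2$ in absolute value. Therefore
$$\mathsf Q_H(\xi)\le4\eta\rho^4\,\mathsf M_H(\delta).\tag{D.1}$$

### D.2 The Minimizer of the Model

The function $\widehat F$ is smooth and strongly convex, so its gradient is a diffeomorphism of $\mathbb R^V$. For $t\in[0,1]$, define $y(t)$ by $\nabla\widehat F(y(t))=(1-t)\xi$. Then $y(0)=\delta$, and $\widehat y:=y(1)$ minimizes $\widehat F$. Writing $J_t=\nabla^2\widehat F(y(t))$, we have
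$$J_t\,\dot y(t)=-\xi .$$

Consider any $t$ with $\|y(t)-\delta\|_\infty\le1$. Then $\|y(t)\|_\infty\le3\ln\rho$. Comparing weights gives $J_t\approx_{\rho^6}\widehat H$, so $J_t\approx_{\rho^7}H$.

Also, $x+y(t)$ is within $1$ of $x^\lambda$ in $\ell_\infty$. By Lemma 4.1(a), the ground weights of $J_t$ lie in $[\mu,33W]$. The two parts of Lemma 3.3 now give $\mathsf M_{J_t}(\dot y)\le\Lambda\,\mathsf Q_{J_t}(\xi)$. Using Fact 3.2(b) and (D.1),
$$\mathsf M_H(\dot y)\le\rho^{14}\Lambda\,\mathsf Q_H(\xi)\le4\eta\Lambda\rho^{18}\,\mathsf M_H(\delta).$$
Replacing $H$ by $H_\lambda$ on both sides costs a factor $\rho^8$. By the choice of $\eta$,
$$\|\dot y\|_\infty\le\mathsf M_\lambda(\dot y)\le4\eta\Lambda\rho^{26}\,\mathsf M_\lambda(\delta)=\frac{\mathsf M_\lambda(\delta)}{4\rho^2}\le\frac12 .\tag{D.2}$$

There can thus be no first time $t\le1$ at which $\|y(t)-\delta\|_\infty=1$. So (D.2) holds on all of $[0,1]$. Integrating gives
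$$\mathsf M_\lambda(\widehat y-\delta)\le\frac{\mathsf M_\lambda(\delta)}{4\rho^2},\qquad\|\widehat y\|_\infty\le3\ln\rho .\tag{D.3}$$

### D.3 Minimizing the Model

Each nonlinear term of (5.1) is a function of one variable, either $\Delta_{ij}y$ or $y_v$. Keep the edge terms on $|\Delta_{ij}y|\le6\ln\rho$ and the vertex terms on $|y_v|\le3\ln\rho$. Outside these intervals, replace each term by its second-order Taylor polynomial at the nearest endpoint.

The resulting function $\overline F$ satisfies $\nabla^2\overline F(y)\approx_{\rho^6}\widehat H$ everywhere. By (D.3), its gradient vanishes at $\widehat y$.

Starting from $y=0$, iterate $y\leftarrow y-\rho^{-6}z$. Here $z$ approximates $\widehat H^{-1}\nabla\overline F(y)$ as in Lemma A.1, with $\theta=\rho^{-12}/2$.

We can write $\nabla\overline F(y)=J(y-\widehat y)$, where $J\approx_{\rho^6}\widehat H$ is an average of Hessians. An exact step therefore multiplies $\|y-\widehat y\|_{\widehat H}$ by at most $1-\rho^{-12}$. The solver error adds at most $\theta\|y-\widehat y\|_{\widehat H}$. Each step thus contracts by a factor $1-\rho^{-12}/2$.

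The eigenvalues of $\widehat H$ and $H_\lambda$ are $e^{\pm O(L)}$. By Fact 3.2(a), $O(\rho^{12}L)$ steps give $\mathsf M_\lambda(y-\widehat y)\le\zeta$. Together with (D.3), this proves the error bound of Lemma 5.1.

These steps cost $\widetilde O(\rho^{12}\cdot\rho^{78}n)=\widetilde O(sn)$ in total. Line 1 of Algorithm 1 costs $\widetilde O(k)$, and line 2 costs $O(1)$ per entry. Only $P$, the sample, the structures built from them, and a constant number of vectors are stored. ∎

## E Missing Details for Section 6

*Proof of Corollary 6.3.* A limit point of scalings with vanishing error is a matrix $B\ge0$ that is supported on $E$ and has marginals $r,c$. Minimizing term by term,
$$F(x)=\sum_{ij}\big(A_{ij}e^{\Delta_{ij}x}-B_{ij}\Delta_{ij}x\big)\ge-\sum_{ij}B_{ij}\ln\frac{B_{ij}}{A_{ij}}\ge-h\ln\frac h\nu .$$

Let $x^0$ equal $-\ln m$ on the rows and $0$ on the columns. Then $F(x^0)\le1+h\ln m$. Hence $F(x^0)-\inf F\le\Gamma$, where $\Gamma=1+h\ln(mh/\nu)$.

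Let $u$ minimize $F(x)+\frac{\theta h}2\|x-x^0\|_\infty$. Comparison with $x^0$ gives $\|u-x^0\|_\infty\le2\Gamma/(\theta h)$. The optimality condition gives $\|\nabla F(u)\|_1\le\theta h/2$. Thus $\mathrm{opt}_N\le\theta h/2$ for
$$N=\ln m+\frac{2\Gamma}{\theta h}=O\Big(\frac{\log n}{\theta}\Big).$$
Apply Theorem 6.1 with $\varepsilon=\theta/2$ and $s=\max\{2,n^{a/2}\}$. ∎

## F Missing Details for Section 7

Put $q=2p$, $k=\lfloor n/(q+1)\rfloor$ and $t=\lfloor n^{1/(2q)}/40\rfloor$. The assumption on $p$ gives $t=\Omega(\log^4n)$. Fix disjoint layers $V_0,\dots,V_q\subseteq[n]$ of size $k$, and a vertex $o\in V_0$.

For $b\in[t]$ and $\ell\in[q]$, draw independent uniformly random maps $g_{b,\ell}:V_{\ell-1}\to V_\ell$. Alice holds the maps with odd $\ell$, and Bob holds those with even $\ell$. The $b$-th *chase* is the sequence $z_{b,0}=o$, $z_{b,\ell}=g_{b,\ell}(z_{b,\ell-1})$.

### F.1 A Communication Lemma

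**Lemma F.1.** *Consider a deterministic protocol with $q$ alternating messages, the first sent by Bob, and $C$ bits in total. Suppose that its transcript determines a set $Z\subseteq V_q$ with $|Z|\le k/10$. Then*
$$\frac1t\sum_b\Pr[z_{b,q}\in Z]\le\frac1{10}+q\sqrt{\frac{C/t+q\log k}{k}} .$$

*Proof.* Fix $b$ and omit it from the notation. Let $\mathcal R_\ell$ consist of the first $\ell$ messages and $z_1,\dots,z_{\ell-1}$. Each value of $\mathcal R_\ell$ defines a rectangle of inputs. The players' inputs therefore remain independent given $\mathcal R_\ell$.

Let $\alpha_\ell$ be the expected total variation distance between the law of $z_\ell$ given $\mathcal R_\ell$ and the uniform law. Since Bob speaks first and Alice holds $g_1$, we have $\alpha_1=0$.

Given $\mathcal R_\ell$, both $z_\ell$ and message $\ell+1$ are determined by the input of the player who holds $g_\ell$. Revealing them does not change the law of $g_{\ell+1}$. Hence $\alpha_{\ell+1}=\mathbb E\,D(z_\ell)$, where $D(z)\in[0,1]$ is the distance from uniform of $g_{\ell+1}(z)$ given $\mathcal R_\ell$. Replacing $z_\ell$ by a uniform vertex gives
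$$\alpha_{\ell+1}\le\alpha_\ell+\frac1k\sum_{z\in V_\ell}\mathbb E\,D(z)\le\alpha_\ell+\sqrt{I(g_{\ell+1};\mathcal R_\ell)/k}.$$
The second step uses Pinsker's inequality, concavity, and the independence of the $k$ values of $g_{\ell+1}$.

If $\Pi$ is the transcript, then $I(g_{\ell+1};\mathcal R_\ell)\le I(g_{\ell+1};\Pi)+q\log k$. Independence across $b$ gives $\sum_bI(g_{b,\ell+1};\Pi)\le C$. Sum the recurrence over $\ell$ and average over $b$. The lemma follows because $\Pr[z_q\in Z]\le\frac1{10}+\alpha_q$. ∎

### F.2 Proof of Theorem 7.1

**The instances.** Let $U$ be the symmetric adjacency matrix of the multigraph on $[n]$ with edges $\{z,g_{b,\ell}(z)\}$. By a Chernoff bound, all degrees are at most $3t$ with probability at least $1-ne^{-t/3}=1-o(1)$. Assume that this holds. With $\beta=1/(24t)$, define
$$A=\tfrac1n\mathbb 1\mathbb 1^\top+\beta U,\qquad A'=A+\tfrac18\mathbb 1_o\mathbb 1_o^\top .$$

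A positive square matrix has a doubly stochastic scaling whose factors are unique up to a scalar [19]. By symmetry, $A$ is scaled by a single vector $u$ on both sides, and $A'$ by a vector $u'$. Write a bar for the average of a vector. Then
$$\frac1{u_i}=\bar u+\beta(Uu)_i,\qquad\frac1{u'_i}=\bar u'+\beta(Uu')_i+\frac{u'_o}8\,(\mathbb 1_o)_i .\tag{F.1}$$

In either matrix, the part added to $\frac1n\mathbb 1\mathbb 1^\top$ has row sums at most $1/4$. Hence
$$\frac1{\bar u+1/(4\bar u)}\le u_i\le\frac1{\bar u}.$$
Averaging gives $3/4\le\bar u^2\le1$, and so $4/5\le u_i\le2/\sqrt3$. The same holds for $u'$. Both matrices thus belong to the class in the theorem.

**The effect of the perturbation.** Let $D=u'-u$ and $\Theta=\mathrm{diag}(uu')$. The diagonal of $\Theta$ lies in $[0.64,4/3]$. Subtracting the equations (F.1) gives
$$D=-\bar D\,G\mathbb 1-\tfrac18u'_o\,G\mathbb 1_o,\qquad G=(\Theta^{-1}+\beta U)^{-1}=\sum_{j\ge0}(-\beta\Theta U)^j\,\Theta .\tag{F.2}$$

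The matrix $\Theta^{-1}+\beta U$ is symmetric and diagonally dominant with margin at least $1/2$. So $G$ is positive definite, and its absolute row sums are at most $2$. Summing the coordinates of (F.2) and using $\mathbb 1^\top G\mathbb 1\ge0$ gives $|\bar D|\le1/(3n)$. Substituting this back into (F.2) gives $\|D\|_1\le1$.

Now let $z=z_{b,q}$. All walks from $z$ to $o$ have even length, so all terms of the series for $G_{zo}$ are non-negative. The chase itself contributes at least
$$0.64\,(0.64\beta)^q\ge0.64\,(40t)^{-q}\ge0.64/\sqrt n .$$
For large $n$, we conclude that
$$|D_z|\ge\frac{G_{zo}}{10}-\frac1n\ge\frac1{20\sqrt n}.$$
Since $\|D\|_1\le1$, at most $40\sqrt n$ coordinates of $D$ have absolute value at least $1/(40\sqrt n)$.

**Approximate scalings suffice.** Let $x$ represent a scaling $B$, and let $x^*$ represent the exact scaling $B^*$ of the same matrix. We claim that $|B_{ij}-B^*_{ij}|\le\mathrm{err}(B)$ for every entry.

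The difference $B_{ij}-B_{ij}^*$ has the sign of $\Delta_{ij}(x-x^*)$. If it is nonzero, choose an upper level set of $x-x^*$ that separates row $i$ from column $j$. The sum of $\nabla F(x)-\nabla F(x^*)$ over this set equals the sum of $|B-B^*|$ over all entries crossing it. This proves the claim.

For $z\ne o$, we have $B^*_{zz}=u_z^2/n$. A scaling of error $n^{-2}$ therefore determines $u_z$ to within $O(1/n)$, and likewise for $u'_z$. Given such scalings of $A$ and $A'$, let $Z$ consist of the $\lfloor k/10\rfloor$ vertices of $V_q$ with the largest estimated $|D_z|$. For large $n$, this set contains every $z_{b,q}$.

**The protocol.** Suppose that the algorithm uses $S$ bits of memory. Every entry of $A$ and $A'$ is known to at least one player. The players simulate independent runs on the two matrices, with Bob's entries first in each pass. Their first $q-1$ messages are the two memory states. The last message is the set $Z$, sent by Alice. This takes $C\le2qS+k$ bits.

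With probability at least $4/9-o(1)\ge0.4$, the set $Z$ contains all the endpoints. Fix the random bits of the algorithm so that this remains true over the random input. Since $q^3\log k=o(k)$, Lemma F.1 gives $C=\Omega(tk/q^2)$. Since $t/q^2\to\infty$, it follows that
$$S=\Omega(tk/q^3)=\Omega\big(n^{1+1/(4p)}/p^4\big).\qquad∎$$
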